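\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Increasing hazard rate of convolution powers: the Karlin and Glaser sets of infinitely divisible lifetime distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Karlin set of a distribution is the set of $t>0$ for which its $t$-th convolution power has an increasing hazard rate. The Glaser set is the set of $t$ for which this power has a log-concave density. We describe these sets for nondegenerate infinitely divisible distributions on $[0,\infty)$. We first give a necessary and sufficient condition for the Karlin set to be nonempty. We then show that if either set contains $\tau$, it contains $[C\tau,\infty)$, where $C$ is an absolute constant. In the opposite direction, there is an absolute constant $\rho>1$ such that any two nested closed sets lying between $[\rho,\infty)$ and $[1,\infty)$ are the Glaser and Karlin sets of one distribution. In particular, a subordinator can gain and lose both properties infinitely often. Applications are given to the Ressel family, whose Karlin set turns out to be empty, and to mixtures of exponential distributions.
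\end{abstract}

\section{Introduction}

An increasing hazard rate is the usual mathematical expression of wear, and many bounds and replacement rules in reliability and insurance rest on it. The property is preserved by convolution (Barlow, Marshall and Proschan, 1963). So is the stronger property of having a log-concave density (Ibragimov, 1956). An infinitely divisible distribution has convolution powers of every real order $t>0$, and these closure theorems are silent about the orders which are not integers.

Throughout, $\mu$ is an infinitely divisible probability on $[0,\infty)$ which is not a Dirac mass, and $\nu$ is its L\'evy measure. Translations play no role, so we take the drift to be zero. Let $(X_t)$ be the associated subordinator and $\mu_t$ the law of $X_t$. Let $\bar F_t$, $f_t$ and $h_t=f_t/\bar F_t$ be its survival function and, when they exist, its density and hazard rate. Increasing means nondecreasing. The \textit{Karlin set} and the \textit{Glaser set} of $\mu$ are
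\[
K(\mu)=\{t>0:\ h_t\text{ exists and is increasing}\},\qquad
G(\mu)=\{t>0:\ f_t\text{ exists and is log-concave}\}.
\]
Thus $t\in K(\mu)$ if and only if $\bar F_t$ is log-concave on $\mathbb R$. Both sets are closed additive semigroups, and $G(\mu)\subset K(\mu)$ (see Glaser, 1980). They are bounded away from $0$, because a lifetime with an increasing hazard rate has coefficient of variation at most $1$.

These sets were introduced by Bar-Lev and Letac (2010) in a study of natural exponential families (NEF's). They pointed out that the Karlin set is the harder one to determine. For the Ressel distribution they conjectured that it has no gap and equals $[1,\infty)$, as it does for the exponential distribution. Three general questions lie behind this conjecture. When is $K(\mu)$ nonempty? Must it then contain a half-line, or could it be a semigroup such as $\{1,2,\ldots\}$? Can it have gaps at all? We answer all three.

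Let $M(\theta)=\mathbb Ee^{\theta X_1}$ and $\theta_+=\sup\{\theta:M(\theta)<\infty\}$. For $\theta<\theta_+$, the member $e^{\theta x}\mu(dx)/M(\theta)$ of the NEF generated by $\mu$ has mean and variance
\[
m_\theta=\int ye^{\theta y}\nu(dy),\qquad \sigma_\theta^2=\int y^2e^{\theta y}\nu(dy).
\]
Let $\phi_\theta$ be its characteristic function after standardization to mean $0$ and variance $1$, so that
\begin{equation}\label{phi}
-\log|\phi_\theta(u)|=\int\left(1-\cos\frac{uy}{\sigma_\theta}\right)e^{\theta y}\nu(dy).
\end{equation}
We call $\mu$ \textit{steep} if $m_\theta\to\infty$ as $\theta\uparrow\theta_+$.

\begin{theorem}\label{T1}
The set $K(\mu)$ is nonempty if and only if the following three conditions hold:
\begin{enumerate}
\item[(a)] $\theta_+>0$ and $\mu$ is steep;
\item[(b)] there exist $A,\gamma>0$ such that $|\phi_\theta(u)|\leq(A/|u|)^\gamma$ for all $u\neq0$ and $0\leq\theta<\theta_+$;
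\item[(c)] for some $t>0$, $\mu_t$ has an increasing density on some interval $(0,\delta)$.
\end{enumerate}
\end{theorem}

Condition (c) concerns only the small jumps. It holds, for instance, if $\nu(dy)\geq c\,dy/y$ near $0$ with $c>0$, since near $0$ the law $\mu_t$ is then the convolution of $x^{ct-1}$ with a positive measure.

\begin{theorem}\label{T2}
There is an absolute constant $C$ such that, for every $\mu$ as above, $\tau\in K(\mu)$ implies $[C\tau,\infty)\subset K(\mu)$, and $\tau\in G(\mu)$ implies $[C\tau,\infty)\subset G(\mu)$.
\end{theorem}

One cannot take $C=1$. In fact the initial parts of the two sets are arbitrary.

\begin{theorem}\label{T3}
There is an absolute constant $\rho>1$ with the following property. If $S$ and $S'$ are closed sets such that
\[
[\rho,\infty)\subset S\subset S'\subset[1,\infty),
\]
then there is an infinitely divisible probability $\mu$ on $[0,\infty)$ with $G(\mu)=S$ and $K(\mu)=S'$. If $S=S'$, then $\mu$ can be chosen so that every member of its NEF has this property.
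\end{theorem}

Thus, for a closed set with minimum $\tau>0$ to be the Karlin set (or the Glaser set) of such a $\mu$, it is necessary that it contain $[C\tau,\infty)$ and sufficient that it contain $[\rho\tau,\infty)$. Up to an increasing homeomorphism of $(0,\infty)$, the nonempty Karlin sets are therefore exactly the closed sets which have a positive minimum and contain a half-line. The same is true of the Glaser sets. We do not determine the best values of $C$ and $\rho$, and we do not treat laws with negative jumps.

The closest earlier results concern log-concavity, also called strong unimodality. Yamazato (1982) showed that if $\nu(dy)=k(y)dy/y$ with $k$ log-concave, then $\mu_t$ is log-concave if and only if $tk(0+)\geq1$. There is then no gap. Watanabe (1991) studied the L\'evy processes which are strongly unimodal at all times. Ordinary unimodality, which is not preserved by convolution, is known to depend on time; see Wolfe (1978) and Watanabe (1994, 2001). We know of no earlier example of a subordinator which loses log-concavity or an increasing hazard rate. For integer powers, Brockett and Kemperman (1982) showed that high convolutions need not be unimodal. Odlyzko and Richmond (1985) obtained positive results for finitely supported lattice laws by saddle point estimates, and Jensen (1991) proved that such estimates are uniform for log-concave densities. Our Lemma \ref{Lclt} is a version of their method, and the assertion about $G(\mu)$ in Theorem \ref{T2} follows from it quickly. An increasing hazard rate does not provide such estimates in the left tail. There we argue instead at the record points of the density.

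Sections 2 and 3 contain the proofs of Theorems \ref{T1} and \ref{T2}. Section 4 gives applications, including a negative answer to the conjecture on the Ressel distribution. Sections 5, 6 and 7 are devoted to Theorem \ref{T3}.

\section{A sufficient condition for a high convolution power to have an increasing hazard rate}

A continuous density $f$ on $(0,\infty)$ has an increasing hazard rate if, for some $x_0$,
\begin{equation}\label{suff}
f\text{ is increasing on }(0,x_0],\text{ and is positive and log-concave on }[x_0,\infty).
\end{equation}
This is clear on the first interval. On the second it follows from $1/h(x)=\int_0^\infty f(x+r)\,dr/f(x)$. We treat the two halves of (\ref{suff}) in turn, beginning with the second.

\begin{lemma}\label{Lclt}
Let $\mu$ be steep and $\theta_0<\theta_+$. Suppose that $|\phi_\theta(u)|\leq(A/|u|)^\gamma$ for all $\theta\in[\theta_0,\theta_+)$, and put $U=Ae^{3/\gamma}$. Then, for these $\theta$,
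\begin{equation}\label{third}
\int y^3e^{\theta y}\nu(dy)\leq(2U\sigma_\theta)^3,\qquad 2U\sigma_\theta(\theta_+-\theta)\geq1.
\end{equation}
Furthermore there is $t_0$, depending only on $A$ and $\gamma$, such that for $t\geq t_0$ the density $f_t$ is of class $C^2$ on $\mathbb R$, and is positive and log-concave on $[tm_{\theta_0},\infty)$.
\end{lemma}

\begin{proof}
The function $\sigma_\vartheta$ increases to $\infty$ as $\vartheta\uparrow\theta_+$; when $\theta_+$ is finite this follows from steepness. Hence $\theta=\vartheta-1/\sigma_\vartheta$ for some $\vartheta\in(\theta,\theta_+)$. The integral (\ref{phi}) for $\phi_\vartheta(U)$ is at least $3$, and the range $y>\sigma_\vartheta$ contributes at most $2$ to it. Therefore
\[
1\leq\frac{U^2}{2\sigma_\vartheta^2}\int_{y\leq\sigma_\vartheta}y^2e^{\vartheta y}\nu(dy)\leq\frac{eU^2\sigma_\theta^2}{2\sigma_\vartheta^2},
\]
and so $\sigma_\vartheta\leq2U\sigma_\theta$. Since $ye^{-y/\sigma_\vartheta}\leq\sigma_\vartheta$ and $\theta_+-\theta>1/\sigma_\vartheta$, we get (\ref{third}). In particular $|\log\phi_\theta(u)+u^2/2|\leq2U^3|u|^3$.

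For $0<|u|\leq U$, apply the inequality $1-\cos jv\leq j^2(1-\cos v)$ in (\ref{phi}) with $j=\lceil U/|u|\rceil$. This gives $|\phi_\theta(u)|\leq\exp(-3u^2/4U^2)$. For $|u|\geq U$ we use the hypothesis, noting that $U>A$. These three bounds show that
\[
\int(1+u^2)\left|\phi_\theta(u/\sqrt t)^t-e^{-u^2/2}\right|du\to0\qquad(t\to\infty),
\]
at a rate depending only on $A$ and $\gamma$. By Fourier inversion, for $t\geq t_0(A,\gamma)$ the density $e^{\theta x}f_t(x)/M(\theta)^t$ is $C^2$. At its mean $tm_\theta$ it is positive and its logarithm has a negative second derivative, as for the normal density. Thus $(\log f_t)''(tm_\theta)<0$, and the points $tm_\theta$ cover $[tm_{\theta_0},\infty)$.
\end{proof}

For the first half of (\ref{suff}), call $x$ a \textit{record} of $f_t$ if $f_t(x)>0$ and $f_t(y)\leq f_t(x)$ for all $y\leq x$. If $f_t\in C^1(\mathbb R)$ and $f_t'>0$ at every record $x<x_0$, then $f_t$ is increasing up to $x_0$. Indeed, if $f_t(x_1)>f_t(x_2)$ with $x_1<x_2\leq x_0$, the maximum of $f_t$ on $(-\infty,x_2]$ is attained at a record where $f_t'=0$.

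\begin{lemma}\label{Lbridge}
Let $\mu$ have finite variance $\sigma_0^2$ and let $0<r<t$. Suppose that $f_r$ exists, that $f_{t-r}$ is bounded and continuous, and that $x$ is a record of $f_t$. Then the probability density
\[
\pi_r(v)=f_r(v)f_{t-r}(x-v)/f_t(x)
\]
has mean $rx/t$ and variance at most $r\sigma_0^2$.
\end{lemma}

\begin{proof}
Put $Y=X_r-rX_t/t$. Differentiating $\mathbb Ee^{ivY+iuX_t}$ at $v=0$ gives
\[
\mathbb E(Ye^{iuX_t})=0,\qquad
\mathbb E(Y^2e^{iuX_t})=r\left(1-\frac rt\right)\mathbb Ee^{iuX_t}\int y^2e^{iuy}\nu(dy).
\]
These are identities between Fourier transforms of continuous integrable functions. Hence $\pi_r$ has mean $rx/t$ and variance $r(1-r/t)\int f_t(x-y)y^2\nu(dy)/f_t(x)$. Finally $f_t(x-y)\leq f_t(x)$.
\end{proof}

To find the sign of $f_t'$ at a record $x$, suppose that $f_1$ exists and that, for some $r\leq t-1$, the density $f_r$ is $C^1$ with $f_r$ and $f_r'$ bounded. Put $w(y)=f_{t-1}(x-y)/f_t(x)$, so that $\pi_1=f_1w$. Writing $g^\pm$ for positive and negative parts, we have
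\begin{equation}\label{PN}
\frac{f_t'(x)}{f_t(x)}=P-N,\qquad P=\int f_1\,(w')^-,\qquad N=\int f_1\,(w')^+.
\end{equation}
Since $(f_{t-1}')^-\leq(f_r')^-*\mu_{t-1-r}$, we also have
\begin{equation}\label{N}
N\leq\frac1{f_t(x)}\int(f_r')^-(v)f_{t-r}(x-v)\,dv.
\end{equation}

\section{The nonempty Karlin sets}

We use the classical identity (see Steutel and van Harn, 2004)
\begin{equation}\label{steutel}
x\mu_t(dx)=t\,\big(y\nu(dy)\big)*\mu_t(dx).
\end{equation}
The next lemma says that the hazard rate of an infinitely divisible lifetime cannot increase abruptly.

\begin{lemma}\label{Lhaz}
Suppose that $1\in K(\mu)$. Then $\theta_+>0$, $\mu$ is steep, and
\begin{equation}\label{haz}
h_1(x)\leq\theta+\frac3{\sigma_\theta}+\frac{2(x-m_\theta)^+}{\sigma_\theta^2}\qquad(x\in\mathbb R,\ 0\leq\theta<\theta_+).
\end{equation}
Moreover $|\phi_\theta(u)|\leq10/|u|$ for $-1/\sigma_0\leq\theta<\theta_+$.
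\end{lemma}

\begin{proof}
We drop the index $1$. The support of $\mu$ is unbounded, so $h$ is finite. For $\theta>0$ we have $M(\theta)=\theta\int_{\mathbb R}e^{\theta y}\bar F(y)dy$. Hence $\theta_+=\sup h>0$. If $\theta_+<\infty$, then $\bar F(y)\geq e^{-\theta_+y}$ for $y\geq0$, so $M(\theta)\to\infty$ as $\theta\uparrow\theta_+$ and $\mu$ is steep. If $\theta_+=\infty$, steepness is obvious.

For (\ref{haz}) we may assume that $d=h(x)-\theta\geq3/\sigma_\theta$. Put $\vartheta=\theta+d/2<\theta_+$. The probability density on $\mathbb R$ proportional to $e^{\vartheta y}\bar F(y)$ has mean $m_\vartheta-1/\vartheta$. Its logarithmic derivative is at most $-d/2$ on $(x,\infty)$, so this mean is at most $x+2/d$. Since $\theta\mapsto m_\theta$ is convex,
\[
m_\theta+\sigma_\theta^2d/2\leq m_\vartheta\leq x+4/d\leq x+4\sigma_\theta/3,
\]
which gives (\ref{haz}).

The density $g=e^{\theta x}h\bar F/M(\theta)$ satisfies $dg\geq(\theta-h)g\,dx$ in the sense of measures. Its total variation is therefore at most $2\int(h-\theta)^+g$. For $\theta\geq0$ this is at most $8/\sigma_\theta$, by (\ref{haz}) and $\int(x-m_\theta)^+g\leq\sigma_\theta/2$. For $-1/\sigma_0\leq\theta<0$, monotonicity of $h$ gives $\int hg\leq\int hf\leq4/\sigma_0$, so the total variation is at most $10/\sigma_0\leq10/\sigma_\theta$. An integration by parts gives the bound on $\phi_\theta$.
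\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By changing the units of time and space, we may assume that $\tau=1$ and $\sigma_0=1$. Suppose first that $1\in G(\mu)$. A log-concave density of variance $1$ is unimodal and bounded by $1$ (Lov\'asz and Vempala, 2007, Lemma 5.5). Hence $|\phi_\theta(u)|\leq2/|u|$ for all $\theta<\theta_+$. The law $\mu$ is steep by Lemma \ref{Lhaz}, and $m_{\theta_0}\to0$ as $\theta_0\to-\infty$. So Lemma \ref{Lclt} proves the assertion about $G(\mu)$.

Now suppose that $1\in K(\mu)$. By Lemmas \ref{Lclt} and \ref{Lhaz}, $f_t$ is positive and log-concave on $[tm_{-1},\infty)$ for $t\geq t_0(10,1)$. By (\ref{third}), the mean of the probability $y^2\nu(dy)$ is bounded by an absolute constant. Jensen's inequality then gives $\sigma_{-1}^2\geq c$ for an absolute $c\in(0,1)$, and so $m_{-1}\leq m_0-c$.

For the rest of this proof we replace $X_t$ by $X_t-tm_0$; Lemma \ref{Lbridge}, (\ref{PN}) and (\ref{N}) are unaffected. It remains to show that $P>N$ at every record $x\leq-ct$ of $f_t$. Let $n\geq3$ be an integer and let $t\geq n+3$. By Lemma \ref{Lhaz}, $f_r$ and $f_r'$ are bounded and continuous for $r\geq3$.

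\textit{An upper bound for $N$.} Since $n\in K(\mu)$, we have $f_n'\geq-h_nf_n$. Applying (\ref{haz}) to $\mu_n$ with $\theta=0$ gives $h_n(v)\leq3/\sqrt n+2v^+/n$. By Lemma \ref{Lbridge}, $\pi_n$ has negative mean and variance at most $n$. Thus (\ref{N}) yields
\[
N\leq\int h_n\pi_n\leq5/\sqrt n.
\]

\textit{A lower bound for $P$.} We integrate by parts as in Stein's method. Let $R=1/(2c)$, $\chi(y)=\min(y,R)$ and $\bar\chi=\int\chi f_1$. From $(y-R)^+\leq y^2/4R$ we get $\bar\chi\geq-c/2$, whereas $\int\chi\pi_1\leq x/t\leq-c$. The function $T(y)=\int_y^\infty(\chi-\bar\chi)f_1$ is nonnegative and vanishes at $\pm\infty$. We claim that $T\leq Bf_1$ with $B$ absolute. Granting this,
\[
\frac c2\leq\int(\bar\chi-\chi)f_1w=\int T'w=-\int Tw'\leq BP.
\]

To prove the claim, note that $\bar F_1(-2)\geq3/4$ and $\bar F_1(2)\leq1/4$ by Chebyshev's inequality. Hence $h_1(2)\geq1/4$, and for $y\geq2$ we get $T(y)\leq(R+1)\bar F_1(y)\leq4(R+1)f_1(y)$. Next, $h_1(2)\leq7$ by (\ref{haz}), so $\bar F_1(2)\geq\frac34e^{-28}$. Since $y-\chi(y)$ is increasing, (\ref{steutel}) gives for $y\leq2$
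\[
T(y)\leq\mathrm{Cov}(X_1,\mathbf 1_{\{X_1>y\}})=\int\big(\bar F_1(y-z)-\bar F_1(y)\big)z\,\nu(dz)\leq h_1(y)\leq\frac{f_1(y)}{\bar F_1(2)}.
\]
This proves the claim. Now fix $n$ with $5/\sqrt n<c/2B$. Then (\ref{suff}) holds for $f_t$ whenever $t\geq\max(t_0(10,1),n+3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
$\Rightarrow$. If $\tau\in K(\mu)$, Lemma \ref{Lhaz} applied to $\mu_\tau$ gives (a), and gives (b) with $\gamma=1/\tau$. The preceding proof gives (c).

$\Leftarrow$. By (b), no $\mu_t$ has an atom at $0$. Hence the property in (c) passes by convolution from $t$ to all larger times. Fix $\beta\in(0,\theta_+)$. By (b) and Fourier inversion, $e^{\beta y}f_r(y)$ and its derivative are bounded and continuous for large $r$. After a change of units we may therefore assume that $f_1\in C^1(\mathbb R)$ is bounded, is increasing on $(-\infty,2]$, and satisfies $|f_1'(y)|\leq C_1e^{-\beta y}$.

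Since $0$ is in the support of $\mu$, we have $f_1>0$ on $(0,2]$. Since $\nu$ is infinite, (\ref{steutel}) excludes a first positive zero of $f_1$. Thus $f_1>0$ on $(0,\infty)$.

Let $t\geq2$ and let $x\leq\varepsilon t$ be a record of $f_t$. The density $\pi_1=f_1w$ has mean at most $\varepsilon$, so $\int_1^\infty f_1w\leq\varepsilon$. For $z\geq0$ we have $\int f_1(y)w(y+z)dy=f_t(x-z)/f_t(x)\leq1$. Hence $\int_j^{j+1}w\leq1/f_1(1)$ for $j\geq1$. For any integer $R\geq2$, (\ref{N}) with $r=1$ now gives
\[
N\leq\int_2^\infty|f_1'|w\leq\frac{C_1\varepsilon}{\min_{[2,R]}f_1}+\frac{C_1}{f_1(1)}\sum_{j\geq R}e^{-\beta j}.
\]
Choose $R$, and then $\varepsilon<1/4$, so that the right side is less than $1/2$. There is $y_1\in[1,2]$ with $f_1(y_1)w(y_1)\leq\varepsilon$. For $0<y<1$, monotonicity of $f_1$ gives
\[
f_1(y)w(y)\leq f_1(y)\left(w(y_1)+\int_y^{y_1}(w')^-\right)\leq\varepsilon+P.
\]
Integrating over $(0,1)$ we obtain $P\geq1-2\varepsilon>N$. So $f_t$ is increasing up to $\varepsilon t$.

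Finally take $\theta_0<0$ with $m_{\theta_0}\leq\varepsilon$. For $\theta_0\leq\theta\leq0$ we have $\sigma_\theta\leq\sigma_0$ and
\[
\int(1-\cos vy)e^{\theta y}\nu(dy)\geq e^{\theta_0}\left(\int(1-\cos vy)\nu(dy)-2\nu(1,\infty)\right).
\]
Hence (b) extends to $[\theta_0,\theta_+)$ with other constants. By Lemma \ref{Lclt}, (\ref{suff}) holds for $f_t$ when $t$ is large.
\end{proof}

\section{Applications related to cubic variance functions and to mixtures}

\textbf{Example 1:} \textit{The Ressel and inverse Gaussian NEF's}

Let $V(m_\theta)=\sigma_\theta^2$ be the variance function. If $K(\mu)$ is nonempty, Theorem \ref{T1} and (\ref{third}) give $V'\leq8U^3\sqrt V$ on $[m_0,\infty)$. Hence $V(m)=O(m^2)$ as $m\to\infty$. The Ressel and inverse Gaussian NEF's have cubic variance functions (Letac and Mora, 1990), so all their members have an empty Karlin set. The same holds for the Ressel density $x^xe^{-x}/\Gamma(x+2)$ itself, which is equivalent to $(2\pi)^{-1/2}x^{-3/2}$ at infinity and has $\theta_+=0$.

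This disproves the conjecture quoted in the introduction. It also conflicts with Proposition 8 of Bar-Lev and Letac (2010). The discrepancy comes from their expression for the second logarithmic derivative, in which the term $-(\alpha-1)/x$ should read $-1/x$.\bigskip

\textbf{Example 2:} \textit{Mixtures of exponential distributions}

Let $f(x)=\int\lambda e^{-\lambda x}\Pi(d\lambda)$, where the probability $\Pi$ has finite mean and its support has minimum $\lambda_0>0$. This density has a decreasing hazard rate, and is infinitely divisible by the Goldie--Steutel theorem (see Steutel and van Harn, 2004). Put $Q(s)=\int\lambda(\lambda-\lambda_0+s)^{-1}\Pi(d\lambda)$. Then \textit{the high convolution powers of $f$ have an increasing hazard rate if and only if}
\begin{equation}\label{mix}
\limsup_{s\downarrow0}Q(Rs)/Q(s)<1\quad\text{\textit{for some }}R>1.
\end{equation}
Indeed, $\theta_+=\lambda_0$, and for $\theta=\lambda_0-s$ we have $M(\theta)=Q(s)$ and $\sigma_\theta^2\leq M''(\theta)/M(\theta)\leq2/s^2$. Also $|M(\theta+iv)|$ lies between $Q(s+|v|)/\sqrt2$ and $\sqrt2\,Q(s+|v|)$.

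Suppose that (\ref{mix}) holds. Then $Q(0+)=\infty$, which gives (a). Since $Q$ is strictly decreasing and $Q(s)\sim f(0)/s$ at infinity, $\sup_{s>0}Q(Rs)/Q(s)<1$. Iterating gives $Q(rs)\leq C_1r^{-\gamma}Q(s)$ for $r\geq1$, and hence (b). Finally $(f*f)'(0+)=f(0)^2>0$ gives (c). Conversely, (a), (b) and (\ref{third}) give $Q((1+2Uu)s)\leq\sqrt2(A/u)^\gamma Q(s)$ for $u>0$ and $s\leq\lambda_0$, which implies (\ref{mix}).

For instance, (\ref{mix}) holds for every finite mixture. It fails when $\Pi$ is uniform on an interval, and then no convolution power of $f$ has an increasing hazard rate.

\section{NEF's with a smooth L\'evy density}

For $B\geq2$, let $\mathcal K_B$ be the set of functions $k:(0,\infty)\to[1/B,B]$ such that the first five weak derivatives of $v\mapsto k(e^v)$ are bounded in absolute value by $B$. This set is invariant under dilations of the variable, and is compact for locally uniform convergence. For $k\in\mathcal K_B$ and $\Re\lambda>0$ put
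\[
L_k(\lambda)=\exp\int_0^\infty(e^{-\lambda y}-e^{-y})k(y)\frac{dy}y.
\]
Then $L_k^t$ is the Laplace transform (LT) of a positive measure on $[0,\infty)$ with no atom at $0$. The next lemma shows that this measure has a density $s_{k,t}$, which we also write $s_t$. For $\lambda>0$, the densities $e^{-\lambda x}s_t(x)/L_k(\lambda)^t$ form the convolution semigroup with L\'evy measure $e^{-\lambda y}k(y)dy/y$. Define
\[
p_k(t,x)=x(\log s_t)'(x),\qquad\kappa_k(t,x)=x^2(\log s_t)''(x).
\]
If $k$ is a constant $\alpha$, then $p_k=\alpha t-1$ and $\kappa_k=1-\alpha t$. Multiplying $k$ by a constant amounts to multiplying $t$ by that constant. Dilating the variable of $k$ amounts to dilating $x$.

\begin{lemma}\label{Lloc}
The density $s_t$ exists, and is positive and $C^2$ on $(0,\infty)$. Fix $B$ and a compact interval $I\subset(0,\infty)$. For $k\in\mathcal K_B$, the functions $p_k$ and $\kappa_k$ are bounded and uniformly continuous in $(t,\log x)\in I\times\mathbb R$. For every $\varepsilon>0$ there is $R>1$ such that, if $k,\tilde k\in\mathcal K_B$ and $|k-\tilde k|\leq1/R$ on $[x/R,Rx]$, then
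\[
|p_k(t,x)-p_{\tilde k}(t,x)|+|\kappa_k(t,x)-\kappa_{\tilde k}(t,x)|\leq\varepsilon\qquad(t\in I).
\]
\end{lemma}

\begin{proof}
For $1\leq j\leq4$ we have $(\log L_k)^{(j)}(\lambda)=(-1)^j\int_0^\infty y^{j-1}k(y)e^{-\lambda y}dy$. Split the integral at $1/|\lambda|$ and integrate the second part by parts $j+1$ times. This gives the bound $C_B|\lambda|^{-j}$. On the line $\Re\lambda=1$ we have $|L_k|\leq1$, and so $(L_k^t)^{(4)}=O(|\lambda|^{-4})$ uniformly on $\mathcal K_B\times I$.

By Fourier inversion and dominated convergence, $x^4s_t(x)$ exists and is $C^2$, and it depends continuously on $(k,t,x)$ together with its first two derivatives. By (\ref{steutel}), $xs_t(x)\geq(t/B)\int_0^xs_t>0$. Thus $p$ and $\kappa$ are uniformly continuous on the compact set $\mathcal K_B\times I\times[1/2,2]$. The assertions follow by dilation.
\end{proof}

We call $k$ a \textit{block} if it belongs to some $\mathcal K_B$ and has limits $k(0)>1$ and $k(\infty)>1$. By Lemma \ref{Lloc}, $p_k$ and $-\kappa_k$ then tend to $tk(0)-1$ as $x\to0$ and to $tk(\infty)-1$ as $x\to\infty$, locally uniformly in $t$. For $t\geq1$ these limits are positive. Consequently, if $\kappa_k<0$ on $E\times(0,\infty)$ for a compact set $E\subset[1,\infty)$, then $\kappa_k$ is bounded away from $0$ there.

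\begin{lemma}\label{Lconv}
Let $0<X_0\leq\infty$. If two positive $C^2$ functions $s$ and $\tilde s$ on $(0,X_0)$ satisfy $x^2(\log s)''\leq-c$ and $x^2(\log\tilde s)''\leq-c$ with $c>0$, then $x^2(\log s*\tilde s)''\leq-c/2$ on $(0,X_0)$, wherever this derivative exists.
\end{lemma}

\begin{proof}
For $X<X_0$, the function $s(y)\tilde s(x-y)\exp(cx^2/4X^2)$ is log-concave on $\{0<y<x<X\}$, because $y^2+(x-y)^2-x^2/2$ is convex. Its integral in $y$ is log-concave by Pr\'ekopa (1973). Now let $X\downarrow x$.
\end{proof}

\section{An NEF which loses log-concavity}

\begin{proposition}\label{Pex}
There is a block $k$ such that $\kappa_k(1,x)<0$ for all $x>0$, while $\kappa_k(t_1,x_1)>0$ for some $t_1\in(1,2)$ and $x_1>0$.
\end{proposition}

The idea is to add a rapid oscillation to a function which is almost constant for large $x$. At $t=1$, both the curvature of the function and the amplitude of the oscillation decay exponentially, and the curvature dominates. For $t$ slightly larger than $1$, both acquire a tail of order $(t-1)/x^2$, and there the oscillation dominates. Higher harmonics keep the L\'evy density positive, and a gamma factor suppresses them in $s_t$.\medskip

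\begin{proof}
Fix $b=3/2$, $q=24/25$ and $y_0=10^{-3}$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,y_0]$ and to $1$ on $[2y_0,\infty)$. For a large integer $n$ put
\[
a=n^{-1},\qquad t_1=1+n^{-2},\qquad\eta=n^{-3},\qquad\omega=20\cdot2^{n/2}.
\]
Constants below do not depend on $n$. Let $J=\{j\in\mathbb Z:0<|j|<2n\}$ and
\[
v(y)=\chi(y)\frac{e^{-by}-e^{-ay}}y,\qquad e_j=(-1)^{j+1}\frac{2n-|j|}{2n-1}\quad(j\in J),
\]
so that $e_{\pm1}=1$ and $|e_j|\leq1$. Define
\begin{equation}\label{k}
k(y)=1+\eta+e^{-y}-e^{-25y}+ne^{-\omega y}+yv(y)\sum_{j\in J}e_je^{ij\omega y}.
\end{equation}
Positivity of the Fej\'er kernel shows that the sum is at most $2n/(2n-1)$. Also $0\leq-yv(y)\leq1-a/b\leq1-1/(2n)$. Hence $k\geq\eta$, and $k$ is a block. Let $\hat v$ be the LT of $v$. Up to a constant factor, which we drop, $L_k=L_0L_1e^V$, where
\[
L_0(\lambda)=\lambda^{-1-\eta}\,\frac{1+\lambda/25}{1+\lambda},\qquad
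L_1(\lambda)=\left(1+\frac\lambda\omega\right)^{-n},\qquad
V(\lambda)=\sum_{j\in J}e_j\hat v(\lambda-ij\omega).
\]
Let $u_t$ be the function with LT $L_0^t$. Let $A_t=\sum_{l\geq1}t^lv^{*l}/l!$, a real function with LT $e^{t\hat v}-1$. Write $\alpha=t(1+\eta)$ and $\kappa^0(t,x)=x^2(\log u_t)''(x)$.

\medskip\textit{Step 1: the function $u_t$.} For $(\eta,t)=(0,1)$, $u_t$ equals $H(x)=1-qe^{-x}$. We have $(\log H)''=-W/H$, where
\begin{equation}\label{W}
W(x)=\frac q{e^x-q}\geq\frac{(3q)^{3/2}}2\,e^{-bx}>2.44\,e^{-bx}.
\end{equation}
Here we used that the minimum of $z^{3/2}/(z-1)$ on $(1,\infty)$ is attained at $z=3$. Let $\mathcal H$ be the boundary of $\{|\zeta|>1,\ |\arg\zeta|<3\pi/4\}$, oriented upwards. Laplace inversion gives
\[
x^{1+l-\alpha}u_t^{(l)}(x)=\frac1{2\pi i}\int_{\mathcal H}e^\zeta\zeta^{l-\alpha}\left(\frac{1+\zeta/(25x)}{1+\zeta/x}\right)^td\zeta\qquad(l=0,1,2).
\]
The right side is holomorphic in $(\eta,t)$ in a complex neighborhood of $(0,1)$. It is jointly continuous in these parameters and $x\in[y_0,\infty]$, with value $1/\Gamma(\alpha-l)$ at $x=\infty$. Since $H\geq1/25$, the function $\kappa^0$ has the same regularity on a smaller neighborhood, with value $1-\alpha$ at $x=\infty$. By Cauchy's formula we obtain, uniformly for $x\geq y_0$ as $(\eta,t)\to(0,1)$,
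\begin{equation}\label{u}
u_t(x)=(1+o(1))x^{\alpha-1}H(x),\qquad u_t^{(l)}(x)=O(x^{\alpha-1-l}),
\end{equation}
\begin{equation}\label{k0}
\kappa^0(t,x)=-\frac{x^2W(x)}{H(x)}+\eta\,d_1(x)+(t-1)d_2(x)+O\big(\eta^2+(t-1)^2\big).
\end{equation}
Here $d_1$ and $d_2$ are fixed continuous functions which tend to $-1$ at infinity.

\medskip\textit{Step 2: the amplitude $A_t$.} Write $v=v_0+v_1$ with $v_0(y)=(e^{-by}-e^{-ay})/y$. Then $0\leq v_1\leq b$, and $v_1$ vanishes outside $[0,2y_0]$. Let $A_t^0$ and $D_t$ be formed from $v_0$ and $v_1$ as $A_t$ is formed from $v$. Then
\[
A_t=D_t+A_t^0+A_t^0*D_t.
\]
With $\xi=2y_0be^{2by_0}$, the series for $D_t$ gives
\[
0\leq D_t(x)\leq tb\,e^{2by_0+t\xi}e^{-bx},\qquad1+\int e^{by}D_1(y)dy\leq e^\xi.
\]
The LT of $A_t^0$ is $\big(\frac{\lambda+a}{\lambda+b}\big)^t-1$, so $A_1^0(x)=-(b-a)e^{-bx}$. Thus $A_1$ is the difference of two nonnegative functions, each at most $be^{2by_0+\xi}e^{-bx}$. Numerically,
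\begin{equation}\label{A1}
|A_1(x)|\leq1.51\,e^{-bx}.
\end{equation}

In general $A_t^0(x)=(b-a)e^{-ax}\mathcal A_t((b-a)x)$, where $\mathcal A_t$ has LT $(\lambda/(1+\lambda))^t-1$ and
\[
x^{1+t}\mathcal A_t(x)=\frac1{2\pi i}\int_{\mathcal H}e^\zeta\zeta^t(1+\zeta/x)^{-t}d\zeta.
\]
At $x=\infty$ the right side is $1/\Gamma(-t)=t(t-1)/\Gamma(2-t)$. As in Step 1, uniformly for $x\geq1$,
\[
x^{1+t}\mathcal A_t(x)=-x^2e^{-x}+(t-1)d_3(x)+O((t-1)^2),\qquad d_3(\infty)=1.
\]
For $x\leq1$ the series gives $|\mathcal A_t(x)|\leq te^t$. So $A_{t_1}^0$ is bounded uniformly in $n$, and on $[\sqrt n/2,2\sqrt n]$ it equals $(1+o(1))n^{-2}/(bx^2)$, which is positive. Since $D_{t_1}\geq0$ and $\int_{\sqrt n/2}^\infty D_{t_1}=O(e^{-b\sqrt n/2})$, we conclude that
\begin{equation}\label{At}
x^2A_{t_1}(x)\geq(1+o(1))\frac{n^{-2}}b\qquad(\sqrt n\leq x\leq2\sqrt n).
\end{equation}

\medskip\textit{Step 3: the density $s_t$.} Let $t\in\{1,t_1\}$, $l\in\{0,1,2\}$ and $\Phi(\lambda)=\lambda^lL_0(\lambda)^tL_1(\lambda)^t$. We claim that for some $\beta>0$, uniformly for $x\geq y_0$,
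\begin{equation}\label{exp}
s_t^{(l)}(x)=u_t^{(l)}(x)+2A_t(x)\Re\big(\Phi(i\omega)e^{i\omega x}\big)+O(e^{-\beta n}x^{\alpha-1-l}).
\end{equation}
Since $|L_1(ij\omega)|=(1+j^2)^{-n/2}$ and $n^{-2}\log\omega\to0$, we have
\begin{equation}\label{Phi}
2\omega^{2-l}|\Phi(\pm i\omega)|\to\frac85,\qquad
\Phi(ij\omega)=O\big(n(2/5)^{n/2}\big)\quad(j\in J,\ |j|\geq2).
\end{equation}
The remainder in (\ref{exp}) is the restriction to $(0,\infty)$ of a distribution with LT $E_1+E_2-E_3$, where
\[
E_1=\lambda^lL_0^t(L_1^t-1),\qquad E_2=\Phi\,(e^{tV}-1),\qquad
E_3=\sum_\pm\Phi(\pm i\omega)\big(e^{t\hat v(\lambda\mp i\omega)}-1\big).
\]
Multiply the remainder by $x^4$ and invert on the line $\Re\lambda=1/x$. It then suffices to show that the integral of $|(E_1+E_2-E_3)^{(4)}|$ along this line is $O(e^{-\beta n}x^{\alpha+3-l})$. As $x\geq y_0$, any lower power of $x$ is also acceptable.

For $\Re\lambda>0$ and $0\leq r\leq4$ we have $(L_0^t)^{(r)}=O(|\lambda|^{-\alpha-r})$ and $(L_1^t-1)^{(r)}=O(n^4\omega^{-1}|\lambda|^{1-r})$. So $E_1$ contributes $O(n^4\omega^{-1}x^{\alpha+2-l})$.

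For $E_2$ and $E_3$ we use Cauchy's estimates, on discs of radius $\frac12\min(|\lambda|,a)$ and $a/2$ respectively. On the former discs $\Phi=O(|\lambda|^{l-\alpha})$. For $\Re\zeta\geq-a/2$, direct estimation and repeated integration by parts give
\[
|\hat v(\zeta)|\leq\log n+O(1),\qquad\hat v(\zeta)=O(|\zeta|^{-16}).
\]
Consequently, for $j\in J$,
\begin{equation}\label{ev}
e^{te_j\hat v(\zeta)}-1=O\big(n^2(1+|\zeta|)^{-2}\big).
\end{equation}
We divide the line into two parts.

Suppose first that $|\Im\lambda-j\omega|\geq\sqrt\omega$ for all $j\in J$. Then $1+|\lambda|=O(|\lambda-ij\omega|^3)$, so on the discs $\sum_j|\hat v(\lambda-ij\omega)|=O(\omega^{-1}(1+|\lambda|)^{-4})$. Hence
\[
E_2^{(4)}=O(n^4\omega^{-1}|\lambda|^{l-\alpha-4}),\qquad E_3^{(4)}=O(n^4\omega^{-1}(1+|\lambda|)^{-4}).
\]
This part contributes $O(n^4\omega^{-1}x^{\alpha+3-l})$.

Suppose next that $\zeta=\lambda-ij\omega$ satisfies $|\Im\zeta|<\sqrt\omega$ for some $j\in J$. The logarithmic derivative of $\Phi$ is $O(n/\omega)$ there. So, on the discs,
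\[
\Phi(\lambda)=\Phi(ij\omega)\big(1+O(n\omega^{-1/2})\big),\qquad e^{tV(\lambda)}=e^{te_j\hat v(\zeta)}+O(\omega^{-2}).
\]
A term of $E_3$ not centered at $ij\omega$ is $O(\omega^{-2})$. If $j=\pm1$, the main terms of $E_2$ and $E_3$ cancel. If $|j|\geq2$, we use the second estimate in (\ref{Phi}). In both cases (\ref{ev}) gives
\[
E_2-E_3=O\Big(n^3\big(\omega^{-1/2}+(2/5)^{n/2}\big)(1+|\zeta|)^{-2}\Big).
\]
Differentiation costs a factor $O(n^4)$ and summation over $j$ a factor $O(n)$. This proves (\ref{exp}).

Inversion on $\Re\zeta=-a/2$ and (\ref{ev}) give $A_t(x)=O(n^2e^{-ax/2})$. So for $l=0,1$ the oscillating term in (\ref{exp}) can be absorbed into the remainder, decreasing $\beta$ if necessary. With (\ref{u}) and (\ref{Phi}) we obtain, uniformly for $x\geq y_0$,
\begin{equation}\label{main}
\kappa_k(t,x)=\kappa^0(t,x)+c_t\frac{x^2A_t(x)}{u_t(x)}\cos(\omega x+\varphi_t)+O(e^{-\beta n}),
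\end{equation}
where $c_t$ and $\varphi_t$ do not depend on $x$, and $c_t\to8/5$.

\medskip\textit{Step 4: conclusion.} Choose $x_1\in[\sqrt n,2\sqrt n]$ with $\cos(\omega x_1+\varphi_{t_1})=1$. By (\ref{u}), (\ref{k0}), (\ref{At}) and (\ref{main}),
\[
\kappa_k(t_1,x_1)\geq n^{-2}\left(-1+\frac85\cdot\frac23+o(1)\right)>0.
\]
Now let $t=1$. Since $\frac85\cdot1.51<0.995\cdot2.44$, we deduce from (\ref{W})--(\ref{A1}) and (\ref{main}) that
\[
\kappa_k(1,x)\leq-0.005\,\frac{x^2W(x)}{H(x)}+\eta\big(d_1(x)+o(1)\big)\qquad(x\geq y_0).
\]
For large $n$ this is negative on a fixed half-line where $d_1\leq-1/2$. It is also negative on the remaining compact interval, since $\eta\to0$.

On $(0,y_0)$ the function $v$ vanishes, so $s_1$ is the convolution of $u_1$ with a gamma density of shape $n$. Moreover
\[
\Gamma(1+\eta)x^{-\eta}u_1(x)=1-q+qx\int_0^1(1-r)^\eta e^{-rx}dr,
\]
and this tends to $H$ in $C^2[0,y_0]$. Hence $\kappa^0(1,x)\leq-\eta$ on $(0,y_0)$ for large $n$, and Lemma \ref{Lconv} gives $\kappa_k(1,x)<0$ there.
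\end{proof}

\section{NEF's with prescribed Karlin and Glaser sets}

We first show that a gap can be made arbitrarily short.

\begin{proposition}\label{Pgap}
There exist $\rho>1$, $B\geq2$ and $c_0\in(0,1)$ such that, for every $\varepsilon>0$, there is a block $k\in\mathcal K_B$ satisfying:
\begin{enumerate}
\item $\kappa_k(\rho,1)>0$;
\item $\kappa_k(t,x)<0$ for all $x>0$ and all $t\in[1,2\rho^2]$ with $|t-\rho|\geq\varepsilon$;
\item $p_k\geq c_0$ on $[1,2\rho^2]\times(0,\infty)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1: a critical block.} Let $k$ be as in Proposition \ref{Pex}. For $N\geq2$, the density $s_{k+N,t}(x)$ is proportional to $x^{Nt}\int_0^1(1-z)^{Nt-1}s_{k,t}(zx)dz$. Differentiating under the integral gives $\kappa_{k+N}(t,x)\leq-Nt+\sup_y(\kappa_k+p_k^2)(t,y)$. Fix $N$ so that $\kappa_{k+N}\leq-1$ on $[1,2]\times(0,\infty)$.

The blocks $k_r(y)=k(y)+Ne^{-y/r}$, $r>0$, lie in a single class $\mathcal K_{B_1}$. By Lemma \ref{Lloc}, the function
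\[
\Delta(r)=\sup\{\kappa_{k_r}(t,x):1\leq t\leq2,\ x>0\}
\]
is continuous, and it is positive for small $r$. It is negative for large $r$. To see this, use Lemma \ref{Lloc} to compare $k_r$ with $k+N$ when $x\leq\sqrt r$, and with $k(\infty)+Ne^{-y/r}$ when $x\geq\sqrt r$. For the latter function, Lemma \ref{Lconv} gives $\kappa\leq-\frac12\min(k(\infty)-1,1)$. Choose $r$ with $\Delta(r)=0$. Write $k_*=k_r$, and let $\kappa_*$, $s_t$ and $L$ refer to $k_*$.

Log-concavity is preserved by convolution, so $\kappa_*\leq0$ for all $t\geq1$. By Lemma \ref{Lconv}, $\sup_x\kappa_*(1,x)<0$. The same then holds for all $t$ near $1$, and hence, by Lemma \ref{Lconv} again, for all large $t$. Therefore
\[
Z=\{(t,x):t\geq1,\ \kappa_*(t,x)=0\}
\]
is a nonempty compact subset of $(1,\infty)\times(0,\infty)$. Let $x_*$ be the largest second coordinate of a point of $Z$, and let $\rho$ be the smallest $t$ with $(t,x_*)\in Z$.

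For $t\geq1$, $(\log s_t)'$ is decreasing and is positive for large $x$, so it is positive everywhere. Since $p_{k_*}$ has positive limits at $0$ and $\infty$, there is $c_0\in(0,1)$ with $p_{k_*}\geq2c_0$ on $[1,2\rho^2]\times(0,\infty)$.

\medskip\textit{Step 2: opening one gap.} Let $\varphi$ be smooth and compactly supported on $[0,\infty)$. For small $\delta>0$, the function $k_*(y)+\delta y\varphi(y)$ is a block in $\mathcal K_B$, where $B=2B_1$. Its density is proportional to $s_t+\sum_{l\geq1}(t\delta)^l\varphi^{*l}*s_t/l!$. So, uniformly on compact sets, its function $\kappa$ equals
\begin{equation}\label{pert}
\kappa_*+\delta\,\mathcal D\varphi+O(\delta^2),\qquad\text{where }\mathcal D\varphi(t,x)=tx^2\left(\frac{\varphi*s_t}{s_t}\right)''(x).
\end{equation}

Take $\varphi_\Lambda$ equal to $e^{\Lambda y}$ on $[0,2x_*]$. The function $g=\varphi_\Lambda*s_t$ satisfies $g'=\Lambda g+s_t$ on $(0,2x_*)$, and $g=e^{\Lambda x}L(\Lambda)^t+O(1)$ on $Z$. For $\Lambda\geq1$ we have $\Lambda^{-B}\leq L(\Lambda)\leq\Lambda^{-1/B}$. Hence, uniformly on $Z$ as $\Lambda\to\infty$,
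\[
\mathcal D\varphi_\Lambda(t,x)=(1+o(1))\frac{tx^2}{s_t(x)}\Lambda^2e^{\Lambda x}L(\Lambda)^t.
\]
Put $\psi_\Lambda=\varphi_\Lambda/\mathcal D\varphi_\Lambda(\rho,x_*)$, and fix $\Lambda_0$ such that $\mathcal D\psi_{\Lambda_0}>0$ on $Z$.

Let $Z_\varepsilon=\{(t,x)\in Z:|t-\rho|\geq\varepsilon\}$. On the part of $Z_\varepsilon$ where $t\geq\rho+\varepsilon$, we have $x\leq x_*$. On the part where $t\leq\rho-\varepsilon$, the difference $x_*-x$ is bounded below by a positive number, by compactness and the choice of $\rho$. It follows that $\mathcal D\psi_\Lambda\to0$ uniformly on $Z_\varepsilon$. So for large $\Lambda$, the function $\varphi=2\psi_\Lambda-\psi_{\Lambda_0}$ satisfies $\mathcal D\varphi(\rho,x_*)=1$ and $\mathcal D\varphi<0$ on $Z_\varepsilon$.

For small $\delta$, (\ref{pert}) is positive at $(\rho,x_*)$ and negative on a fixed neighborhood of $Z_\varepsilon$. On the rest of the region in assertion 2, $\kappa_*$ is negative and bounded away from $0$. Lemma \ref{Lloc} therefore gives assertions 2 and 3 when $\delta$ is small enough. A dilation moves $x_*$ to $1$.
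\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\rho$ and $c_0$ be as in Proposition \ref{Pgap}. Put $E=S\cap[1,2\rho]$ and $E'=S'\cap[1,2\rho]$. We shall place countably many blocks at widely separated scales. Blocks at large scales will remove times from both sets, and blocks at small scales will remove times from the Glaser set only.

\medskip\textit{Step 1: choice of the blocks.} For $r\in[1,\rho)\setminus S'$, take the block of Proposition \ref{Pgap} with $\varepsilon=\mathrm{dist}(r,S')$ and multiply it by $\rho/r$. For $r\in[1/2,1)$, take a constant in $(1,1/r)$. In both cases $\kappa<0$ on $E'\times(0,\infty)$, and $\kappa(t,1)>0$ for $t$ in a compact neighborhood of $r$. Countably many of these neighborhoods cover $[1/2,\rho)\setminus S'$. List them as $I_1,I_2,\ldots$, with blocks $k_1,k_2,\ldots$, in such a way that each pair occurs infinitely often.

In the same way, using $S$ in place of $S'$, choose blocks $k_{-1},k_{-2},\ldots$ and neighborhoods $I_{-1},I_{-2},\ldots$ covering $[1,\rho)\setminus S$. If this set is empty, take these blocks equal to $2$ and the neighborhoods empty. Put $k_0=2$ and $I_0=\emptyset$. For $j\leq0$ we then have $\kappa_{k_j}<0$ on $E\times(0,\infty)$ and $p_{k_j}\geq c_0$ on $[1,2\rho]\times(0,\infty)$. All the $k_j$ belong to $\mathcal K_{\rho B}$.

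\medskip\textit{Step 2: gluing.} Given numbers $R_j\geq3$, define scales by $x_0=1$ and $x_{j+1}=x_j(R_jR_{j+1})^3$ for $j\in\mathbb Z$. Put $k(y)=k_j(y/x_j)$ on $[x_j/R_j^2,x_jR_j^2]$. Between this interval and the next one put
\[
k(y)=(1-\chi_j(y))k_j(y/x_j)+\chi_j(y)k_{j+1}(y/x_{j+1}),\qquad
\chi_j(y)=\chi\left(\frac{\log(y/(x_jR_j^2))}{\log(R_jR_{j+1})}\right).
\]
Here $\chi$ is a fixed smooth increasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Then $k\in\mathcal K_{B'}$, with $B'$ independent of the $R_j$.

If $x\in[x_j/R_j,x_jR_j]$, then $k$ coincides with $k_j(\cdot/x_j)$ on $[x/R_j,xR_j]$. Suppose instead that $x\in[x_jR_j,x_{j+1}/R_{j+1}]$, and let $R$ be given. When $R_j$ and $R_{j+1}$ are large enough, $k$ differs on $[x/R,Rx]$ by at most $1/R$ from a constant lying between $k_j(\infty)$ and $k_{j+1}(0)$.

For each $j$, the inequalities for $\kappa_{k_j}$ in Step 1 hold with a positive margin. We apply Lemma \ref{Lloc} with $I=[1/2,2\rho]$. This imposes finitely many lower bounds on each $R_j$, and when they are met we have
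\begin{align}
&\kappa_k<0\ \text{ on }E\times(0,1]\text{ and on }E'\times[1,\infty),\label{g1}\\
&p_k\geq c_0/2\ \text{ on }[1,2\rho]\times(0,1],\label{g2}\\
&\kappa_k(t,x_j)\geq\tfrac12\kappa_{k_j}(t,1)>0\ \text{ for }t\in I_j.\label{g3}
\end{align}

\medskip\textit{Step 3: identification of the two sets.} For $\lambda>0$ let $\mu$ have L\'evy measure $e^{-\lambda y}k(y)dy/y$. By (\ref{g1}), $E\subset G(\mu)$. Since $E$ contains $[\rho,2\rho]$, the semigroup property gives $S\subset G(\mu)$. If $\lambda\leq c_0/2$ and $t\in E'$, then (\ref{g1}) and (\ref{g2}) show that $f_t$ satisfies (\ref{suff}) with $x_0=1$. Hence $S'\subset K(\mu)$ for such $\lambda$.

For the reverse inclusions, let $\lambda>0$ be arbitrary. Differentiating $1/h_t$ gives
\[
\left(\frac1{h_t}\right)'(x)=\int_0^\infty e^{-\lambda r}\frac{s_{k,t}(x+r)}{s_{k,t}(x)}\left(\int_x^{x+r}\frac{\kappa_k(t,y)}{y^2}dy\right)dr.
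\]
The ratio under the integral lies between $(1+r/x)^{-C_1}$ and $(1+r/x)^{C_1}$, where $C_1=\sup|p_k(t,\cdot)|$. Lemma \ref{Lloc} and dominated convergence now give
\[
x^2(1/h_t)'(x)=\lambda^{-2}\kappa_k(t,x)+o(1)\qquad(x\to\infty).
\]
If $t\in[1/2,\rho)\setminus S'$, then (\ref{g3}) holds with the same block for infinitely many $j>0$. So $h_t'(x_j)<0$ for some $j$, and $t\notin K(\mu)$. Every $t<1/2$ has an integer multiple in $[1/2,1)$, so it is excluded as well. Thus $K(\mu)\subset S'$.

Finally, (\ref{g3}) for $j<0$ excludes $[1,\rho)\setminus S$ from $G(\mu)$. Together with $G(\mu)\subset K(\mu)$, this gives $G(\mu)=S$ for every $\lambda>0$. We have $K(\mu)=S'$ for $\lambda\leq c_0/2$, and for every $\lambda>0$ when $S=S'$. Since $L_k(0+)=\infty$, the values $\lambda>0$ exhaust the NEF.
\end{proof}

\noindent\textbf{Remark on unimodality.} Take $k$ from Proposition \ref{Pgap} with $\varepsilon<\rho-1$, and let $\lambda=p_k(\rho,1)>0$. Then $e^{-\lambda x}s_{k,\rho}(x)$ has a strict local minimum at $x=1$. So a subordinator can be strongly unimodal at one time and fail to be unimodal at a later time.

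\vspace{4mm}\noindent\textbf{Practical conclusion.} The lifetime of a cold standby system of $n$ independent units with common law $\mu$ has law $\mu_n$. Let $\mu$ be infinitely divisible. By Theorem \ref{T2}, if the system has an increasing hazard rate with $n$ units, then it has one with any number of units from $Cn$ on. For slightly more than $n$ units nothing can be guaranteed. Indeed, let $D\subset\{1,\ldots,d\}$ and $n>d/(\rho-1)$. Apply Theorem \ref{T3} with $S=S'=\{1\}\cup(1+D/n)\cup[\rho,\infty)$, and take the $n$-th convolution root of the resulting law as the law of one unit. The hazard rate is then increasing with $n$ units, and for $1\leq i\leq d$ it is increasing with $n+i$ units exactly when $i\in D$.

\section*{References}

\begin{description}
\item Bar-Lev, S. K. and Letac, G. (2010). Increasing hazard rate of mixtures for natural exponential families. arXiv:1004.4258.
\item Barlow, R. E., Marshall, A. W. and Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. \textit{Ann. Math. Statist.} \textbf{34}, 375--389.
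\item Brockett, P. L. and Kemperman, J. H. B. (1982). On the unimodality of high convolutions. \textit{Ann. Probab.} \textbf{10}, 270--277.
\item Glaser, R. E. (1980). Bathtub and related failure rate characterizations. \textit{J. Amer. Statist. Assoc.} \textbf{75}, 667--672.
\item Ibragimov, I. A. (1956). On the composition of unimodal distributions. \textit{Theory Probab. Appl.} \textbf{1}, 255--260.
\item Jensen, J. L. (1991). Uniform saddlepoint approximations and log-concave densities. \textit{J. Roy. Statist. Soc. B} \textbf{53}, 157--172.
\item Letac, G. and Mora, M. (1990). Natural real exponential families with cubic variance functions. \textit{Ann. Statist.} \textbf{18}, 1--37.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \textit{Random Structures Algorithms} \textbf{30}, 307--358.
\item Odlyzko, A. M. and Richmond, L. B. (1985). On the unimodality of high convolutions of discrete distributions. \textit{Ann. Probab.} \textbf{13}, 299--306.
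\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \textit{Acta Sci. Math. (Szeged)} \textbf{34}, 335--343.
\item Steutel, F. W. and van Harn, K. (2004). \textit{Infinite Divisibility of Probability Distributions on the Real Line.} Marcel Dekker, New York.
\item Watanabe, T. (1991). On the strong unimodality of L\'evy processes. \textit{Nagoya Math. J.} \textbf{121}, 195--199.
\item Watanabe, T. (1994). Some examples on unimodality of L\'evy processes. \textit{Kodai Math. J.} \textbf{17}, 38--47.
\item Watanabe, T. (2001). Temporal change in distributional properties of L\'evy processes. In \textit{L\'evy Processes: Theory and Applications}, Birkh\"auser, Boston, 89--107.
\item Wolfe, S. J. (1978). On the unimodality of infinitely divisible distribution functions. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{45}, 329--335.
\item Yamazato, M. (1982). On strongly unimodal infinitely divisible distributions. \textit{Ann. Probab.} \textbf{10}, 589--601.
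\end{description}

\end{document}
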